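# Discrete sliced Wasserstein losses without spurious local minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** In practice, the Sliced Wasserstein loss between two clouds of $n$ points in $\mathbb R^d$ is computed with finitely many directions. It is known that $d+1$ random directions make the target the only *global* minimum. We ask how many directions, freely chosen and weighted, are needed to make it the only *local* minimum. For the quadratic cost, the answer is exactly $2d$ for every target that affinely spans $\mathbb R^d$, whatever $n$. For the cost $|x-y|^q$, it is $2d$ if $q\ge2$, $d+\Theta(d^{2-2/q})$ if $1<q<2$, and $d+2$ if $q=1$. In the quadratic case, our directions make Block Coordinate Descent recover the target exactly from every initialisation. We also prove two limitations in that case. No finite family of directions works for all targets: almost every cloud is a spurious minimum for some target. With equal weights, finitely many directions suffice for each target, but their number cannot be bounded in terms of $d$.

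## 1. Introduction

The Sliced Wasserstein (SW) distance [13, 4] compares two measures on $\mathbb R^d$ through their one-dimensional projections. Since transport on the line reduces to sorting, SW has become a standard loss for fitting a point cloud $Y$ to a target cloud $Z$. With finitely many directions $\theta_i\in\mathbb S^{d-1}$ and weights $w_i>0$, the loss reads

$$Y\longmapsto \sum_{i=1}^p w_i\,\mathrm W_q^q(P_{\theta_i}\#\gamma_Y,\,P_{\theta_i}\#\gamma_Z).\tag{1.1}$$

Tanguy, Flamary and Delon [14] studied the Monte-Carlo energy $\mathcal E_p$, for which $q=2$, $w_i=1/p$ and the directions are independent and uniform. Its global minima are well understood. If the points of $Z$ are distinct and $p>d$, then almost surely the relabellings of $Z$ are its only zeros [15, Theorem 4]. Its local minima are more troublesome. The energy is quadratic on polyhedral cells, and each cell that contains the minimiser of its quadratic is a trap [14, Theorem 3.2]. In the experiments of [14] with $d=10$, Block Coordinate Descent (BCD) needs about $400$ directions to avoid these traps.

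Subsequent work has mostly concerned the average over the whole sphere. Cozzi and Santambrogio [8] proved convergence of the SW flow to a standard Gaussian target, while Choi and Seo [7] constructed smooth and stable spurious critical points. Vauthier, Korba and Mérigot [17] and Vauthier [16] excluded certain low-dimensional local minima. It is observed in [17] that such instability results can be lost with finitely many directions. For $n=2$, the energy reduces to the amplitude loss of real phase retrieval. In phase retrieval, Waldspurger [18] studied stagnation points of alternating projections, McRae [11] studied overparametrised amplitude losses, and Wang, Díaz and Jiang [19] showed that sampling can create spurious minima in non-smooth losses.

Non-uniform slicing has been proposed to make SW more discriminative, for instance in [12]. Here we use this freedom to shape the landscape, and ask:

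> *Can the directions and weights in (1.1) be chosen so that the relabellings of $Z$ are the only local minima? If so, how many directions are needed?*

We call such a choice a *benign design*. To our knowledge, it was not known whether benign designs exist for general targets, nor how small they could be.

Section 2 introduces the notion of a dominant direction, on which both sides of the answer rest. Section 3 contains the main result, Theorem 3.1. For $q\geq 2$ and a target of affine dimension $r\ge2$, the smallest benign design has exactly $d+r$ directions. The excess over $d$ drops to order $r^{2-2/q}$ when $q<2$. We also bound the number of BCD iterations (Theorem 3.2). Section 4 shows, for $q=2$, that no design is benign for all targets (Theorem 4.1), and that unequal weights are necessary for a bound depending only on the dimension (Theorem 4.2).

Several tools are borrowed. Separating scales between directions is the mechanism by which Carlier, Galichon and Santambrogio [6] obtain the Knothe map as a limit of optimal maps. Our domination condition is a bound on leverage scores or $\ell^q$ sensitivities [20], and for $q=1$ it is the error-correction condition of $\ell^1$ decoding [5]. The trace bound on the rank in Section 3.2 is classical, see Alon [1].

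### Notations

- Throughout, $n,d\ge2$, $q\in[1,\infty)$, and $1/q+1/q'=1$.
- A cloud is a matrix $Y=(y_1,\dots,y_n)^T\in\mathbb R^{n\times d}$, and $\gamma_Y=\frac1n\sum_k\delta_{y_k}$.
- $P_\theta$ is the map $x\mapsto\theta^Tx$, and $\#$ denotes the push-forward.
- The *relabellings* of $Z$ are the clouds $Z_\sigma=(z_{\sigma(1)},\dots,z_{\sigma(n)})^T$, for $\sigma\in\mathfrak S_n$.
- $r$ is the dimension of the affine hull of $z_1,\dots,z_n$. These points need not be distinct.
- For a family $c=(c_i)$ of numbers or vectors, $\|c\|_q$ is the $\ell^q$ norm of all its entries. We write $c_S=(c_i)_{i\in S}$, $c_{-S}=(c_i)_{i\notin S}$ and $c_{-i}=c_{-\{i\}}$.

## 2. Weighted Sliced Energies and their Local Minima

### 2.1. Designs and configurations

We absorb the weights by setting $a_i=w_i^{1/q}\theta_i$. A *design* is thus a finite family $\mathbf a=(a_i)$ of non-zero vectors, with repetitions allowed, and $\mathcal E_{\mathbf a}$ denotes the energy (1.1). The design is *benign for $Z$* if every local minimum of $\mathcal E_{\mathbf a}$, strict or not, is a relabelling of $Z$. A benign design spans $\mathbb R^d$, since otherwise some non-trivial translate of $Z$ has zero energy.

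Let $O_i=\{Z_\sigma a_i:\sigma\in\mathfrak S_n\}\subset\mathbb R^n$. A *configuration* is an element $\mathbf x=(x_i)$ of $\prod_iO_i$. As in [14, Section 2.3],

$$n\,\mathcal E_{\mathbf a}(Y)=\min_{\mathbf x}Q_{\mathbf x}(Y),\qquad Q_{\mathbf x}(Y):=\sum_i\|Ya_i-x_i\|_q^q .$$

A configuration is *active* at $Y$ if it attains this minimum, that is, if each $x_i$ is a nearest point of $O_i$ to $Ya_i$.

**Lemma 2.1.** *A cloud $Y$ is a local minimum of $\mathcal E_{\mathbf a}$ if and only if it minimises $Q_{\mathbf x}$ for every $\mathbf x$ active at $Y$. If $q>1$ and the design spans $\mathbb R^d$, all local minima are strict.*

*Proof.* Near $Y$, the function $n\mathcal E_{\mathbf a}$ is the minimum of the finitely many $Q_{\mathbf x}$ active at $Y$, and these agree at $Y$. They are convex, and strictly convex under the last assumption. ∎

### 2.2. Dominant and dominated directions

A set of indices $S$ is *$\rho$-dominated* if

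$$\forall u\in\mathbb R^d,\qquad \|(a_i^Tu)_{i\in S}\|_q\le\rho\,\|(a_j^Tu)_{j\notin S}\|_q .\tag{2.1}$$

An index $i$ is *dominant* if $\{i\}$ is not $1$-dominated. Let $\mathcal R=\{c:\sum_ic_ia_i=0\}$ be the space of *relations*. By Hölder's inequality and the Hahn–Banach theorem,

$$i\text{ is $\rho$-dominated}\iff\exists c\in\mathcal R:\ c_i=1,\ \|c_{-i}\|_{q'}\le\rho.\tag{2.2}$$

Suppose that $q=2$ and that the design spans $\mathbb R^d$. Set $A=\sum_ia_ia_i^T$ and $\Pi_{ij}=a_i^TA^{-1}a_j$. The matrix $\Pi$ is the orthogonal projection onto $\{(a_i^Tu)_i:u\in\mathbb R^d\}$. Hence $i$ is $\rho$-dominated exactly when $\Pi_{ii}\le\rho^2/(1+\rho^2)$, and dominant exactly when its leverage $\Pi_{ii}$ exceeds $1/2$. In this case, the unique minimiser of $Q_{\mathbf x}$ is

$$Y=\sum_ix_ia_i^TA^{-1}.\tag{2.3}$$

## 3. The Minimal Size of a Benign Design

Let $p_q(Z)$ be the smallest size of a design that is benign for $Z$. If $r\le1$, then $p_q(Z)=d$: an orthonormal basis adapted to the affine hull of $Z$ is benign by Lemma 2.1. The other targets are covered by our main result.

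**Theorem 3.1** (Number of directions). *For every $n$ and every target $Z\in\mathbb R^{n\times d}$ of affine dimension $r\ge2$,*

$$\begin{aligned}
p_q(Z)&=d+r&&\text{if }q\ge2,\\
\tfrac12\,r^{2-2/q}\le p_q(Z)-d&\le\min\big(r,\ \lceil q'(8r)^{2-2/q}\rceil\big)&&\text{if }1<q<2,\\
p_1(Z)&=d+2.
\end{aligned}$$

The lower bounds are proved in Sections 3.1–3.2, and the upper bounds in Sections 3.3–3.4.

### 3.1. Two dominant directions create a spurious minimum

Call an index $i$ *informative* if the vector $Za_i$ is not constant. Given two informative indices $i_1\ne i_2$, call a configuration *mismatched* if

$$\forall\sigma\in\mathfrak S_n,\qquad(x_{i_1},x_{i_2})\ne(Z_\sigma a_{i_1},Z_\sigma a_{i_2}).$$

The only active configuration at $Z_\sigma$ is $(Z_\sigma a_i)_i$. A cloud with a mismatched active configuration is therefore not a relabelling of $Z$.

**Lemma 3.1.** *Mismatched configurations exist. If moreover $c_{i_1}=0$ for every $c\in\mathcal R$, the design is not benign.*

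*Proof.* If $\mathbf x$ is not mismatched, then $x_{i_1}^Tx_{i_2}=(Za_{i_1})^T(Za_{i_2})$. However, two non-constant vectors have positive covariance when sorted in the same order, and negative covariance when sorted in opposite orders. One of these two arrangements is thus mismatched.

Under the second assumption, there is $u$ with $a_{i_1}^Tu=1$ and $a_j^Tu=0$ for $j\ne i_1$. Take a mismatched $\mathbf x$, and permute the entries of all the $x_i$ simultaneously so that $x_{i_2}=Za_{i_2}$. The cloud $Z+(x_{i_1}-Za_{i_1})u^T$ has zero energy and a mismatched active configuration. ∎

**Proposition 3.1.** *Let $q>1$. A design with two informative dominant indices $i_1\neq i_2$ is not benign.*

*Proof.* Let $(\mathbf x,Y)$ minimise $Q_{\mathbf x}(Y)$ over mismatched $\mathbf x$ and all $Y$, and let $V$ be the minimum. Put $R_j=Ya_j-x_j$, and let $\varphi(t)=\operatorname{sign}(t)|t|^{q-1}$ act entry-wise. Optimality in $Y$ gives

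$$\sum_j\varphi(R_j)a_j^T=0.\tag{3.1}$$

By Lemma 2.1, it suffices to show that $\mathbf x$ is the only active configuration at $Y$. Fix an index $i$ and $x_i'\in O_i\setminus\{x_i\}$, and let $\mathbf x'$ be $\mathbf x$ with $x_i$ replaced by $x_i'$. We must prove that

$$\|Ya_i-x_i\|_q<\|Ya_i-x_i'\|_q.\tag{3.2}$$

— *Case 1: $\mathbf x'$ is mismatched.* Then $Q_{\mathbf x'}(Y)\ge V$. If equality held, $Y$ would also minimise $Q_{\mathbf x'}$. Subtracting the two versions of (3.1) would give $\varphi(Ya_i-x_i)=\varphi(Ya_i-x_i')$, which is impossible because $\varphi$ is injective. This proves (3.2).

— *Case 2: $\mathbf x'$ is not mismatched.* Then $i\in\{i_1,i_2\}$, and there is $\sigma$ with $x'_j=Z_\sigma a_j$ for $j\in\{i_1,i_2\}$. Let $\Delta=x_i-x_i'$. As $i$ is dominant, there is $u$ with $a_i^Tu=1$ and $\sum_{j\ne i}|a_j^Tu|^q<1$.

Consider the configuration equal to $x_i$ at $i$ and to $Z_\sigma a_j$ at every $j\ne i$. It agrees with $\mathbf x$ at $i_1$ and $i_2$, so it is mismatched. Evaluating it at the cloud $Z_\sigma+\frac12\Delta u^T$ gives

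$$V\le2^{-q}\|\Delta\|_q^q\Big(1+\sum_{j\ne i}|a_j^Tu|^q\Big)<2^{1-q}\|\Delta\|_q^q.$$

By (3.1), the family $(\varphi(R_{j,k}))_j$ is a relation for each $k\le n$. Since $i$ is dominant, (2.2) yields $|R_{i,k}|^q\le\sum_{j\ne i}|R_{j,k}|^q$. Summing over $k$, we get $\|R_i\|_q^q\le V/2$. Therefore

$$\|R_i\|_q<\tfrac12\|\Delta\|_q<\|R_i+\Delta\|_q,$$

which is (3.2). ∎

### 3.2. Proof of the lower bounds

Consider a benign design of size $p$, so that $\dim\mathcal R=p-d$. Let $I$ be its set of informative indices, let $\mathcal R_I=\{c_I:c\in\mathcal R\}$, and let $s=\dim\mathcal R_I\le p-d$.

Denote by $F$ the span of the differences $z_k-z_l$. The uninformative vectors are orthogonal to $F$. Hence the projections of $(a_i)_{i\in I}$ onto $F$ span $F$, and they satisfy every relation in $\mathcal R_I$. It follows that

$$|I|\ge r+s.\tag{3.3}$$

— *Step 1: a rank bound for $q>1$.* By Proposition 3.1, we can write $I=\{i_0\}\sqcup J$, where no index of $J$ is dominant. Let $m=|J|\ge r+s-1\ge1$. For $i\in J$, choose a relation $c^{(i)}$ with $c^{(i)}_i=1$ and $\|c^{(i)}_{-i}\|_{q'}\le1$.

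The matrix $C=(c^{(i)}_j)_{i,j\in J}$ has trace $m$ and rank at most $s$. In particular $s\ge1$ and $m\ge r$. The trace is at most the sum of the singular values, so

$$m^2\le\operatorname{rank}(C)\,\|C\|_F^2\le s\,\|C\|_F^2.\tag{3.4}$$

— *Step 2: the case $1<q<2$.* Here $q'>2$, and Hölder's inequality gives $\|C\|_F^2\le m(1+m^{1-2/q'})\le2m^{2-2/q'}$. Thus $s\ge\frac12m^{2/q'}\ge\frac12r^{2-2/q}$.

— *Step 3: the case $q\ge2$.* Here $\|c^{(i)}_{-i}\|_2\le1$, so $\|C\|_F^2\le2m$. Hence $r+s-1\le m\le2s$, and $s\ge r-1$.

Suppose that $s=r-1$. Then $m=2s$, which forces $\operatorname{rank}(C)=s$ and $\|C\|_F^2=2m$ in (3.4). The first equality shows that the vectors $c^{(i)}_I$ span $\mathcal R_I$. The second shows that each $c^{(i)}$ vanishes outside $J$. Every relation then vanishes at $i_0$, contradicting Lemma 3.1. Thus $p-d\ge s\ge r$.

— *Step 4: the case $q=1$.* Suppose that $p\le d+1$. Lemma 3.1 excludes $s=0$. So $p=d+1$, the space $\mathcal R$ is spanned by a single vector $c$, and $|I|\ge3$ by (3.3). Choose $l$ maximising $|c_l|$, and two distinct indices $i_1,i_2\in I\setminus\{l\}$. For all $\mathbf x$ and $Y$,

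$$|c_l|\,Q_{\mathbf x}(Y)\ge\Big\|\sum_ic_i(Ya_i-x_i)\Big\|_1=\Big\|\sum_ic_ix_i\Big\|_1 .$$

Equality holds if $Ya_i=x_i$ for all $i\ne l$. Such a cloud exists because $(a_i)_{i\ne l}$ is a basis.

Take the mismatched $\mathbf x$ with the smallest value of $\min Q_{\mathbf x}$, and this minimiser $Y$. Any $\mathbf x'$ active at $Y$ agrees with $\mathbf x$ at $i_1$ and $i_2$, so it is mismatched. Consequently $Q_{\mathbf x'}(Y)\le Q_{\mathbf x}(Y)\le\min Q_{\mathbf x'}$. By Lemma 2.1, $Y$ is a local minimum, and it is not a relabelling of $Z$. This is a contradiction. ∎

Combining the case $q=2$ with [15, Theorem 4] and Lemma 2.1 gives a statement on the Monte-Carlo energy.

**Corollary 3.1.** *If the points of $Z$ are distinct and $d<p<d+r$, then $\mathcal E_p$ almost surely has a strict local minimum of positive energy.*

### 3.3. Cascade designs

Proposition 3.1 leaves room for one informative dominant direction, which we shall use to fix the labels. The next lemma says that, at a local minimum, a dominated direction cannot disagree with these labels much more than the other directions do. For a configuration $\mathbf x$, write

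$$\Delta_i=x_i-Za_i .$$

**Lemma 3.2.** *Let $Y$ be a local minimum, $\mathbf x$ an active configuration, and $S$ a $\rho$-dominated set with $\rho<1$. Then*

$$\|\Delta_S\|_q\le\frac4{1-\rho}\,\|\Delta_{-S}\|_q.$$

*Proof.* Let $U_i=(Y-Z)a_i$, and set

$$\alpha=\|U_S\|_q,\quad b=\|(U-\Delta)_S\|_q,\quad B=\|(U-\Delta)_{-S}\|_q,\quad\delta=\|\Delta_{-S}\|_q.$$

Since $\mathbf x$ is active and $Za_i\in O_i$, we have $b\le\alpha$. For $t\in[0,1]$, the triangle inequality gives

$$Q_{\mathbf x}\big((1-t)Y+tZ\big)\le(b+t\alpha)^q+\big((1-t)B+t\delta\big)^q,$$

with equality at $t=0$. As $Y$ minimises $Q_{\mathbf x}$, the right-hand side has a non-negative right derivative at $0$. With the convention $0^0=1$, this gives

$$B^{q-1}(B-\delta)\le b^{q-1}\alpha\le\alpha^q,$$

whence $B\le\alpha+\delta$. Applying (2.1) to each row of $Y-Z$, we find $\alpha\le\rho(B+\delta)\le\rho(\alpha+2\delta)$. Finally, $\|\Delta_S\|_q\le\alpha+b\le2\alpha\le4\delta/(1-\rho)$. ∎

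Each $\Delta_i$ takes finitely many values. We now arrange for its non-zero values to lie at very different scales for different $i$.

Assume $r\ge1$. We say that a unit vector $e$ is *$\kappa$-separating* if $\operatorname{diam}(Z)\le\kappa\,|e^T(z_k-z_l)|$ whenever $z_k\ne z_l$. Almost every $e$ is $\kappa$-separating for some $\kappa\ge1$.

**Proposition 3.2** (Cascade). *Let $e$ be $\kappa$-separating. Let $v_1,\dots,v_m$ be vectors of norm at most $1$ spanning $e^\perp$, each of which is $\rho_0$-dominated within this family, with $\rho_0<1$. Set*

$$\Lambda=\frac{100\,n\kappa}{1-\rho_0},\qquad\lambda_i=\Lambda^{m+1-i},\qquad a_0=\lambda_0e,\qquad a_i=\lambda_ie+v_i\quad(1\le i\le m).$$

*Then $(a_0,\dots,a_m)$ is benign for $Z$.*

*Proof.* Let $\rho=(1+\rho_0)/2$ and $\varepsilon=4n\kappa/\Lambda\le(1-\rho)/12$.

— *Step 1: each $i\ge1$ is $\rho$-dominated.* Take a relation $c$ between the $v_j$ with $c_i=1$ and $\|c_{-i}\|_{q'}\le\rho_0$. It becomes a relation between the $a_j$ once we append $c_0=-\sum_{j\ge1}c_j\lambda_j/\lambda_0$. Since $|c_0|\le2/\Lambda\le\rho-\rho_0$, the claim follows from (2.2).

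— *Step 2: separation of scales.* Rescale $Z$ so that $\operatorname{diam}(Z)=\kappa$. Each entry of $\Delta_i$ has the form $a_i^T(z_l-z_k)$. It is either zero or of modulus between $\lambda_i-\kappa\ge\lambda_i/2$ and $2\kappa\lambda_i$. Thus, for every configuration and every $i\ge0$,

$$\Delta_i=0\ \text{ or }\ \frac{\lambda_i}2\le\|\Delta_i\|_q\le2n\kappa\lambda_i,\qquad\text{and}\qquad\sum_{j>i}\|\Delta_j\|_q\le\varepsilon\lambda_i.\tag{3.5}$$

— *Step 3: conclusion.* Let $Y$ be a local minimum with active configuration $\mathbf x$. After permuting the rows of $Y$, we may assume $\Delta_0=0$. If $i\ge1$ were the first index with $\Delta_i\ne0$, then Lemma 3.2 and (3.5) would give

$$\frac{\lambda_i}2\le\frac{4\varepsilon\lambda_i}{1-\rho}\le\frac{\lambda_i}3.$$

So all the $\Delta_i$ vanish, and $Y$ minimises $\sum_i\|(Y-Z)a_i\|_q^q$. Since the design spans $\mathbb R^d$, we conclude that $Y=Z$. ∎

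### 3.4. Proof of the upper bounds

Translate $Z$ into the $r$-dimensional space $F$. Suppose that $\mathbb R^{r-1}$ is spanned by $m=r-1+s$ vectors, all $\rho_0$-dominated for some $\rho_0<1$. After a common rescaling of these vectors, Proposition 3.2 provides a benign design of size $r+s$ inside $F$.

Append an orthonormal basis of $F^\perp$. This adds to the energy a convex function of the $F^\perp$-components alone, whose only minimiser is $0$. The enlarged design is therefore benign, and $p_q(Z)\le d+s$. It remains to construct the $m$ vectors.

— *Any $q$, with $s=r$.* Take each canonical basis vector of $\mathbb R^{r-1}$ twice, together with $g=\frac1r(1,\dots,1)$. For $u\ne0$ and every $j$,

$$|u_j|^q<|u_j|^q+2\sum_{l\ne j}|u_l|^q+|g^Tu|^q,\qquad|g^Tu|^q<2\|u\|_q^q.$$

Compactness of the unit sphere yields a constant $\rho_0<1$.

For the other cases, we start from unit vectors $u_1,\dots,u_m\in\mathbb R^s$ such that

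$$\rho_0:=\max_i\|(u_i^Tu_j)_{j\ne i}\|_{q'}<1.\tag{3.6}$$

Let $H\subset\mathbb R^m$ be an $s$-dimensional subspace containing the rows of their Gram matrix. The images of the canonical basis in $\mathbb R^m/H\simeq\mathbb R^{r-1}$ span this quotient and have these rows as relations. By (2.2), they are $\rho_0$-dominated.

— *The case $q=1$, with $s=2$.* Any $m$ pairwise non-parallel unit vectors of the plane satisfy (3.6).

— *The case $1<q<2$, with $s=\lceil q'(8r)^{2/q'}\rceil$.* We may assume $s\le r$, so that $m<2r$. Draw $2m$ independent uniform vectors $u_i\in\{\pm s^{-1/2}\}^s$. For $i\neq j$, Khintchine's inequality gives

$$\mathbb E|u_i^Tu_j|^{q'}\le(q'/s)^{q'/2}\le\frac1{8r}.$$

By Markov's inequality, each $i$ satisfies $\sum_{j\ne i}|u_i^Tu_j|^{q'}<1$ with probability at least $1/2$. In some realisation at least $m$ indices do so, and $m$ such vectors satisfy (3.6).

This completes the proof of Theorem 3.1. ∎

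### 3.5. Convergence of Block Coordinate Descent

Let $q=2$. One iteration of BCD [14, Algorithm 1] selects an active configuration by sorting, with ties broken arbitrarily, and then moves to the minimiser (2.3).

**Theorem 3.2** (Exact recovery). *Given $n$, $\kappa$ and $e\in\mathbb S^{d-1}$, there is a design of $2d$ directions that is benign for every target for which $e$ is $\kappa$-separating. For each such target, and from every initialisation, BCD reaches a relabelling of $Z$ in at most $16d^2\log(4n\kappa)$ iterations.*

*Proof.* Let $m=2d-1$. Unit-norm tight frames of $\mathbb R^d$ exist in every size at least $d$ [3], so there are unit vectors $u_1,\dots,u_m$ with $\sum_ju_ju_j^T=\frac md\,\mathrm{Id}$. They satisfy $\sum_{j\ne i}(u_i^Tu_j)^2=1-1/d$. The construction following (3.6) then lets us apply Proposition 3.2 with $\rho_0=1-1/(2d)$. We keep the notations of its proof.

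Relabel the particles so that the first selected configuration has $\Delta_0=0$. Let $\mathbf x,\mathbf x'$ be two successive configurations, and let $Y$ minimise $Q_{\mathbf x}$. By (2.3), $(Y-Z)a_j=\sum_l\Pi_{jl}\Delta_l$. Since $\mathbf x'$ is active at $Y$,

$$\|\Delta_j'\|_2\le2\|(Y-Z)a_j\|_2\le2\sum_l|\Pi_{jl}|\,\|\Delta_l\|_2 .$$

Suppose that $i\ge1$ is the first index with $\Delta_i\ne0$. For $j<i$, the bounds $|\Pi_{jl}|\le1$ and (3.5) give $\|\Delta_j'\|_2\le2\varepsilon\lambda_j<\lambda_j/2$, so $\Delta_j'=0$. Moreover $2\Pi_{ii}\le2\rho^2/(1+\rho^2)\le\rho$, and so

$$\|\Delta_i'\|_2\le\rho\|\Delta_i\|_2+2\varepsilon\lambda_i\le(\rho+4\varepsilon)\|\Delta_i\|_2\le\Big(1-\frac1{6d}\Big)\|\Delta_i\|_2.$$

By (3.5), $\Delta_i$ vanishes within $8d\log(4n\kappa)$ iterations, while the earlier indices stay at zero. After at most $2d-1$ such stages we have $\Delta=0$, and the next minimiser is $Z$. ∎

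*Remark 3.1.* The axis $e$ can be drawn independently of the target. If $e$ is uniform on the sphere, then $\mathbb P(|e^Tu|\le t)\le t\sqrt d$ for every unit vector $u$. By a union bound, with probability at least $1-\eta$ the vector $e$ is $\kappa$-separating for

$$\kappa=\frac{n^2\sqrt d}{\eta}\cdot\frac{\operatorname{diam}(Z)}{\min_{z_k\ne z_l}\|z_k-z_l\|_2}.$$

An upper bound on the last ratio is thus the only knowledge of the geometry of $Z$ that the design requires.

## 4. Limitations of Benign Designs

In this section, $q=2$.

### 4.1. No design is benign for all targets

Finitely many projections can determine all clouds of $n$ points at once. For example, $n+1$ pairwise non-parallel directions do so in the plane [10]. The analogue for local minima fails for every design, even when $n=2$.

**Theorem 4.1** (Almost every cloud is a spurious minimum). *Let $\mathbf a$ be a design spanning $\mathbb R^d$, and let $Y$ be any cloud such that each $Ya_i$ has distinct entries. There is a target $Z$ with $\gamma_Z\ne\gamma_Y$ for which $Y$ is a strict local minimum of $\mathcal E_{\mathbf a}$. Moreover, $\mathbf a$ is not benign for any target in a neighbourhood of $Z$.*

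We use the degree modulo $2$ [9] in the following form. Let $f:M\to M'$ be a proper continuous map between manifolds without boundary of the same dimension, with $M'$ connected. Then the parity of $\#f^{-1}(y)$ is the same for all $y$ such that $f$ is a local homeomorphism at each point of $f^{-1}(y)$.

*Proof.* — *Step 1: a map on targets.* By translation, assume that $Y$ lies in the space $E$ of centred clouds. Let $\mathcal C$ be the open set of clouds whose projections on each $a_i$ are strictly ordered like those of $Y$. For a target $Z$, let $x_i(Z)$ be the rearrangement of $Za_i$ ordered like $Ya_i$. The configuration $\mathbf x(Z)$ is the only active one on $\mathcal C$. Define

$$\Phi(Z)=\sum_ix_i(Z)\,a_i^TA^{-1}.$$

By (2.3) and Lemma 2.1, whenever $\Phi(Z)\in\mathcal C$, this cloud is a strict local minimum for the target $Z$.

The map $\Phi$ is continuous, piecewise linear and positively homogeneous. It satisfies $\Phi(Z_\sigma)=\Phi(Z)$, it is the identity on $\mathcal C$, and it maps $E$ into $E$.

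Consider the linear form $\ell(X)=\operatorname{Trace}(XAY^T)$. For $Z\in E\setminus\{0\}$,

$$\ell(\Phi(Z))=\sum_ix_i(Z)^T(Ya_i)>0.$$

Indeed, each term pairs two centred and similarly ordered vectors, the second of which has distinct entries, and some $x_i(Z)$ is non-zero. By homogeneity, $\Phi:E\to E$ is proper. Its image also avoids the half-space $\{\ell<0\}$.

— *Step 2: parity.* Suppose that the only solutions of $\Phi(Z)=Y$ in $E$ are the relabellings of $Y$. Let $\Sigma\subset E$ be the set of clouds with two equal points. It is a finite union of subspaces of codimension $d\ge2$. Hence $\Phi(\Sigma)$ is a finite union of closed polyhedral cones of codimension at least $2$.

The set $M'=E\setminus\Phi(\Sigma)$ is therefore open, dense and connected, and it contains $Y$ by our assumption. The group $\mathfrak S_n$ acts freely on $E\cap\Phi^{-1}(M')$. The quotient $M$ is thus a manifold, and $\Phi$ induces a proper map $M\to M'$.

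The point $Y$ has exactly one preimage in $M$, at which this map is a local homeomorphism. A point of $M'$ with $\ell<0$ has no preimage. This contradicts the invariance of the parity. Hence $\Phi(Z)=Y$ for some $Z$ that is not a relabelling of $Y$.

— *Step 3: nearby targets.* If $Z'$ is close to $Z$, then by continuity $\Phi(Z')$ lies in $\mathcal C$ and is not a relabelling of $Z'$. ∎

*Remark 4.1.* For $Y=(y,-y)^T$ and $Z=(z,-z)^T$, the energy is $\sum_i(|a_i^Ty|-|a_i^Tz|)^2$. Thus no finite family of measurement vectors makes the amplitude loss of real phase retrieval benign for all signals. In contrast, $2d-1$ generic vectors determine every signal up to sign [2].

### 4.2. Designs with equal weights

The energy $\mathcal E_p$ of [14] gives the same weight to all directions. Benign designs still exist under this constraint, but their size is no longer controlled by the dimension.

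**Theorem 4.2** (Equal weights). *There is an absolute constant $C$ such that the following holds.*

1. *If $Z$ has a $\kappa$-separating vector, then some equal-weight design with at most $C(nd)^3\kappa^6$ directions, counted with repetition, is benign for $Z$.*
2. *For all $p\ge d\ge2$, there is a target of at most $p^{Cp}$ distinct points in $\mathbb R^d$ for which no equal-weight design of at most $p$ directions is benign.*

The targets in (2) require at least a constant times $\log n/\log\log n$ equal-weight directions, whereas $2d$ weighted directions suffice. We prove (2) in Appendix A.

*Proof of (1).* Let $e$ be $\kappa$-separating, let $(f_j)_{j<d}$ be an orthonormal basis of $e^\perp$, and let $\Lambda=\lceil65\sqrt{nd}\,\kappa\rceil$. Take $a_0=\Lambda^4e$ and three blocks

$$a_{g,j}=\sqrt{\Lambda^{2(4-g)}-1}\;e+f_j,\qquad g\in\{1,2,3\},\quad 1\le j<d.$$

The weights $\|a\|_2^2$ are $\Lambda^2$ times the integers $\Lambda^6,\Lambda^4,\Lambda^2,1$. Up to a constant factor, the energy is thus that of an equal-weight design with at most $2\Lambda^6$ directions.

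If $\{g,g',g''\}=\{1,2,3\}$, then $a_{g,j}=\frac12(a_{g',j}+a_{g'',j})+\mu_ga_0$ with $|\mu_g|\le1/\Lambda$. Each block is therefore dominated with constant $2^{-1/2}+\sqrt d/\Lambda\le3/4$.

As in Proposition 3.2, normalise $\operatorname{diam}(Z)=\kappa$ and consider a local minimum with $\Delta_0=0$. Suppose that $g$ is the first block on which $\Delta$ is non-zero. The norm of $\Delta$ is at least $\Lambda^{4-g}/2$ on this block, and at most $2\sqrt{nd}\,\kappa\Lambda^{3-g}$ outside it. Lemma 3.2 then gives $\Lambda\le64\sqrt{nd}\,\kappa$, which is false. Hence $\Delta=0$ and $Y=Z$. ∎

## 5. Conclusion and Outlook

For a full-dimensional target and the quadratic cost, $d+1$ random directions remove the spurious global minima, and exactly $2d$ designed directions are needed to remove the local ones. The factor $2$ comes from the leverages: they sum to $d$, and at most one of them may exceed $1/2$. For smaller exponents, fewer additional directions are needed, down to two when $q=1$.

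Our designs are concentrated near one axis and have very unequal weights. They do not approximate the uniform SW distance, and we make no claim about their robustness to noise. It would be interesting to quantify the trade-off between the size of a benign design and its conditioning. The gap between the two bounds of Theorem 4.2 also remains open, as does the exact value of $p_q(Z)$ for $1<q<2$.

## Appendix A. The Lower Bound for Equal Weights

### A.1. A collinear trap

The building block is a target made of one outlier and a finely sampled segment. We shall find a local minimum at which two different particles are matched to the outlier, depending on the direction.

Fix $p\ge2$ and $\omega\in(0,1/2]$, and define

$$\varepsilon=\frac\omega8,\quad D=4\varepsilon^{-2p},\quad N=\Big\lceil\frac{256D^2}{\omega^3}\Big\rceil,\quad h=\frac DN,\quad t=(1,0,-h,\dots,-Nh)\in\mathbb R^{N+2}.$$

**Lemma A.1.** *Let $z\in\mathbb R^d\setminus\{0\}$. Let $\mathbf a$ be a spanning design of size at most $p$ such that*

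$$\forall i,\qquad\beta_i:=\frac{(a_i^Tz)^2}{\sum_j(a_j^Tz)^2}\ge\omega.$$

*For the target with points $t_kz$, the energy has a local minimum that is not a relabelling of the target. Its points satisfy $|a_i^Ty_k|\le(D+\sqrt{2/\omega})\,|a_i^Tz|$ for all $i,k$.*

*Proof.* Identify $y\in\mathbb R^d$ with the function $y(i)=a_i^Ty/a_i^Tz$. These functions form a $d$-dimensional space $L$, in which $z$ becomes the constant $\mathbf 1$. Write $\|x\|_\beta^2=\sum_i\beta_ix(i)^2$. Up to a constant factor, the energy on $L^{N+2}$ is

$$G(y_1,\dots,y_{N+2})=\min\sum_k\|y_k-x_k\|_\beta^2,$$

where the minimum is over the assignments such that $(x_k(i))_k$ is a rearrangement of $t$ for each $i$.

Let $\phi_i=A^{-1/2}a_i/(\sqrt{\beta_i}\operatorname{sign}(a_i^Tz))$. Then $\sum_i\beta_i\phi_i\phi_i^T=\mathrm{Id}$, and $L$ consists of the functions $i\mapsto\phi_i^T\xi$. The $\beta$-orthogonal projection onto $L$ is

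$$(Px)(j)=\sum_i\beta_ix(i)\,\phi_i^T\phi_j .$$

Number the directions so that $R=\|\phi_1\|_2$ is the largest of the norms $\|\phi_i\|_2$. Taking traces shows that $R^2\ge d\ge2$.

— *Step 1: a cluster of directions.* The function $u(i)=1-\phi_i^T\phi_1/R^2$ belongs to $L$, takes values in $[0,2]$, and vanishes at $i=1$. It satisfies $\|\phi_i-\phi_1\|_2^2\le2R^2u(i)$. Since $P\mathbf 1=\mathbf 1$, its $\beta$-mean is $1-R^{-2}\ge1/2$.

One of the $p$ disjoint intervals $(\varepsilon^{2k+2}/2,\ \varepsilon^{2k}/2)$, for $0\le k<p$, contains no value of $u$. Write it as $(\varepsilon^2\eta,\eta)$, and set

$$T=\{i:u(i)\le\varepsilon^2\eta\},\qquad v=\mathbf 1-u/\eta\in L.$$

Both $T$ and its complement are non-empty. Moreover,

$$\|\phi_i-\phi_1\|_2\le\varepsilon R\ \text{ and }\ |v(i)-1|\le\varepsilon^2\ \text{ on }T,\qquad-D\le v\le0\ \text{ off }T.\tag{A.1}$$

— *Step 2: a particle for the other directions.* Let $K=\{x:x\le0\text{ on }T,\ x=1\text{ off }T\}$. The squared distance $G_*$ between the subspace $L$ and the polyhedron $K$ is attained, and $G_*\le1$. Among the points of $L$ nearest to $K$, let $y^*$ be the one nearest to $\mathbf 1$, and let $x^*$ be its projection onto $K$. Then $y^*=Px^*$. We claim that

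$$-1\le y^*\le1-\omega/2\ \text{ on }T,\qquad y^*>\omega/8\ \text{ off }T.\tag{A.2}$$

Put $g=\mathbf 1-y^*=P(\mathbf 1-x^*)$. The function $\mathbf 1-x^*$ vanishes off $T$ and is at least $1$ on $T$. Hence $g(j)=\mu\,\phi_j^T\bar\phi/R^2$ for some $\mu\ge\omega$ and some convex combination $\bar\phi$ of $(\phi_i)_{i\in T}$. By (A.1),

$$g\le\mu\ \text{ everywhere},\qquad g\ge(1-2\varepsilon)\mu\ge\omega/2\ \text{ on }T.$$

If $\mu>2$, then $g>1$ on $T$. Multiplying $g$ by a factor slightly below $1$ would then bring $y^*$ closer to $\mathbf 1$ without increasing its distance to $K$. Thus $\mu\le2$, which proves the first part of (A.2).

The residual $y^*-x^*$ equals $(1-g)_+$ on $T$ and $-g$ off $T$. It is orthogonal to $g\in L$, so

$$\sum_{j\notin T}\beta_jg(j)^2=\sum_{i\in T}\beta_i\,g(i)\,(1-g(i))_+\le\big(1-(1-2\varepsilon)\mu\big)_+.$$

If $g(j)\ge1-\varepsilon$ for some $j\notin T$, then $\mu\ge1-\varepsilon$, and we obtain $\omega(1-\varepsilon)^2\le3\varepsilon=3\omega/8$. This is false, which proves the second part of (A.2).

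Finally, for $y\in L$ and $x\in K$, the residual $y^*-x^*$ is orthogonal to $y-y^*$ and has non-positive inner product with $x-x^*$. Expanding the square gives

$$\|y-x\|_\beta^2\ge G_*+\|(y-x)-(y^*-x^*)\|_\beta^2.\tag{A.3}$$

— *Step 3: an energy barrier.* Let $\Omega\subset L^{N+2}$ be the open set on which particle $1$ is strictly the highest at every $i\in T$, and particle $2$ is strictly the highest at every $i\notin T$. Relabellings of the target consist of constant functions, so none of them lies in $\Omega$.

Let $\delta=\omega/16$. We show that any point of $\overline\Omega$ with $G<G_*+\omega\delta^2$ lies in $\Omega$. At such a point, some optimal assignment gives the level $1$ to particle $1$ on $T$ and to particle $2$ off $T$. In particular $x_2\in K$. By (A.3) and $\beta_i\ge\omega$, we have pointwise

$$|y_k-x_k|<\delta\quad(k\ne2),\qquad|(y_2-x_2)-(y^*-x^*)|<\delta.$$

We now apply (A.2). On $T$, we have $y_1>1-\delta$ and $y_2<1-\omega/2+\delta<1-\delta$, and all other particles are below $\delta$. Off $T$, we have $y_2>y^*-\delta>\delta$, and all other particles are below $\delta$. The point therefore lies in $\Omega$.

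— *Step 4: a cloud below the barrier.* Take

$$y_1=v,\qquad y_2=y^*,\qquad y_{k+2}=-(k-\tfrac12)h\,\mathbf 1\quad(1\le k\le N).$$

By (A.1) and (A.2), this cloud lies in $\Omega$. At each $i$, give the level $1$ to the highest particle. Give the other one of particles $1$ and $2$ its nearest level in $\{0,-h,\dots,-D\}$. Distribute the remaining $N$ levels in order to the constant particles, each of which then has error $h/2$. This assignment shows that

$$G\le G_*+\varepsilon^4+\frac{(N+1)h^2}4\le G_*+\frac{\omega^4}{4096}+\frac{\omega^3}{512}<G_*+\omega\delta^2.$$

Since $G$ is coercive, it attains its minimum on $\overline\Omega$. By Step 3, the minimiser lies in $\Omega$, so it is a local minimum and not a relabelling of the target. At this point $G\le2$, whence $|y_k(i)|\le D+\sqrt{2/\omega}$. ∎

### A.2. Proof of Theorem 4.2 (2)

We assemble many distant copies of the trap, so that every design meets the hypothesis of Lemma A.1 on an isolated copy.

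— *Step 1: orientations.* Let $\mathcal G=\{1,\dots,p+1\}^d$. A unit vector $\theta$ has a coordinate of modulus at least $1/\sqrt d$. Varying that coordinate of $z$ shows that $|\theta^Tz|<1/(2\sqrt d)$ for at most a fraction $1/(p+1)$ of the points $z\in\mathcal G$.

Given at most $p$ unit vectors $\theta_i$, some $z\in\mathcal G$ thus satisfies $|\theta_i^Tz|\ge1/(2\sqrt d)$ for all $i$. Since $\|z\|_2^2\le d(p+1)^2$, this vector satisfies the condition $\beta_i\geq\omega$ of Lemma A.1 with

$$\omega=\frac1{4d^2p(p+1)^2}.$$

Fix this value of $\omega$ and the associated vector $t$.

— *Step 2: positions.* The target $Z$ consists of $2dp$ translated copies of the cloud $(t_kz)_k$ for each $z\in\mathcal G$. The copy numbered $j$ is translated by $Mc_j$, where $M$ is large and the coordinates of all the $c_j$ are algebraically independent. The points are distinct for large $M$, and their number is

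$$2dp\,(p+1)^d\,(N+2)\le p^{Cp}.$$

In any forest with $d$ edges on the set of copies, the edge vectors $c_j-c_{j'}$ are linearly independent. There are finitely many such forests. Hence there is $\zeta>0$ such that, for every unit vector $\theta$, the graph of pairs with $|\theta^T(c_j-c_{j'})|<\zeta$ contains no forest with $d$ edges. This graph has at most $2(d-1)$ non-isolated vertices.

— *Step 3: conclusion.* Take an equal-weight design of at most $p$ unit vectors. We may assume that it spans $\mathbb R^d$. Choose $z$ as in Step 1. Since $2dp>2(d-1)p$, one of the copies associated with $z$ is isolated in the graphs of all the $\theta_i$.

Place the particles of this copy at the translated local minimum of Lemma A.1, and place all other particles on their target points. The bound in Lemma A.1 does not depend on the design. We can therefore fix $M$ in advance so large that, in each direction, the particles and target points of this copy project into an interval at positive distance from all the others.

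Near this cloud, sorting matches the particles of the copy to its own target points. The energy is thus a positive multiple of the energy of the copy, plus a non-negative term that vanishes at our cloud. The cloud is a local minimum and is not a relabelling of $Z$, so the design is not benign. ∎
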